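\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\oD}{D}
\DeclareMathOperator{\lift}{lift}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}

\begin{document}

\title{Optimal Forgery and Suppression of Ratings\\ against an Attacker of Unknown Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user of a recommendation system can bring their profile closer to the population's by forging some ratings and suppressing others. The optimal way to do so is known once the attacker's categories are given. Categories, however, come in taxonomies, and the optimal strategy for one level can raise the privacy risk at another. We ask how much more perturbation is needed to do as well, at every level at once, as a user who knows the attacker's level and applies forgery rate $\rho$ and suppression rate $\sigma$.

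For $L$ levels, we give a closed-form strategy that adds $(L-1)(\rho+\sigma)$ to each rate and works for all $f$-divergences simultaneously. At low rates neither addition can be reduced, even for the Kullback-Leibler (KL) divergence alone. For equal rates, the price of ignorance is thus a factor of exactly $2L-1$. For the KL divergence we also find that this price stops growing with the depth. Over all taxonomies, the worst-case addition is asymptotic to $\eps\ln(1/\eps)+\sigma\ln\ln\Gamma$, where $\eps=\rho+\sigma$ and $\Gamma$ bounds the ratio between the user's and the population's probabilities. No bounded factor exists if only one of the two mechanisms may be used, or if the categorizations are not nested.
\end{abstract}

\begin{IEEEkeywords}
Information privacy, user profiling, data perturbation, taxonomies, Kullback-Leibler divergence, simultaneous smoothing.
\end{IEEEkeywords}

\section{Introduction}
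\noindent
Personalized services summarize the activity of a user as a histogram over categories of interest. The same histogram lets an observer single out people whose interests are unusual. A user who trusts nobody can still defend against this, by rating items they do not care for and by withholding some genuine ratings. Parra-Arnau, Rebollo-Monedero and Forn\'e~\cite{PRF} found the best way to combine these two mechanisms. Ratings should be forged in the categories where the ratio of the user's interest to the population's is lowest, and suppressed where it is highest.

This prescription depends on the list of categories, and that list is chosen by the attacker. One observer may record only that an item is a documentary. Another may record that it is a medical documentary, and a third that it deals with a particular illness. All of them work from the same ratings, so the user cannot prepare a different profile for each.

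It is tempting to optimize for the finest categories and let the coarser ones take care of themselves. This can backfire. Suppose that a user watches unusually many documentaries, but almost none about sport. The fine-grained optimum forges ratings of sport documentaries, and so makes the user more conspicuous to an observer who only counts documentaries. The question is then what it costs to serve all these observers with one profile.

\subsection{Contribution and Plan of this Paper}
\noindent
Our benchmark is an informed user, who is told the attacker's level in the taxonomy and applies the optimum of~\cite{PRF} with rates $(\rho,\sigma)$. We seek the rates with which a single strategy incurs no more risk than the informed user, whatever the level. Writing $\eps=\rho+\sigma$, we prove the following.
\begin{itemize}
\item With $L$ levels, the rates $\rho+(L-1)\eps$ and $\sigma+(L-1)\eps$ are enough (Theorem~\ref{thm:cascade}). At low rates each is necessary, even if the other is allowed to be any constant multiple of $\eps$ (Theorem~\ref{thm:sharp}).
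\item With any number of levels, an addition of about $\eps\ln(1/\eps)+\sigma\ln\ln\Gamma$ to each rate is enough (Theorem~\ref{thm:deep}), and this is asymptotically exact (Theorem~\ref{thm:deepsharp}).
\item With forgery alone or suppression alone, matching an informed user of arbitrarily small rate may take a rate bounded away from zero, already for two levels (Proposition~\ref{prop:pure}). The same happens with both mechanisms when two categorizations cross (Proposition~\ref{prop:cross}).
\end{itemize}

Sec.~\ref{sec:art} discusses earlier work, and Sec.~\ref{sec:model} formulates the problem. Sec.~\ref{sec:theory} contains the results, their proofs and a numerical example. Sec.~\ref{sec:conc} concludes.

\section{State of the Art}\label{sec:art}
\noindent
Optimal forgery was studied for search queries in~\cite{RF}, and optimal suppression for tags in~\cite{Tags}. The two were combined in~\cite{PRF}, whose privacy criterion is justified in~\cite{Measure}. These optimizations all take one set of categories as given. Hierarchical profiles appear in private personalized search~\cite{Xu}, where it is the user who decides how much detail to expose.

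The optimum of~\cite{PRF} clips a likelihood ratio, an operation familiar from robust testing~\cite{Huber}. In information theory, minimizing a divergence over a small ball is called \emph{smoothing}. For total variation balls, which correspond to $\rho=\sigma$, the clipped distribution is the ``flattest state'' of~\cite{HOS,MNW}. It minimizes every divergence at once; see~\cite{Gour} for a recent general treatment. Our Lemma~\ref{lem:clip} is this known fact, stated for unequal rates.

The closest work that we know on several views of one distribution is by Drescher and Fawzi~\cite{DF}. They show that any $K$ marginals of a classical distribution can be smoothed simultaneously, for the min-entropy, at $K$ times the individual radius, and that the factor $K$ is optimal. Their distributions are not renormalized, and the proof rests on the fact that deleting mass never lowers a min-entropy. No such monotonicity holds for the divergence of a normalized profile, and the answers turn out to be different. The factor is unbounded for two general views, it is $2L-1$ for $L$ nested ones, and for the KL divergence it has a logarithmic ceiling that does not involve $L$.

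Three further ideas have precedents elsewhere. Reconciling counts from the root of a tree downwards is common in private histogram release~\cite{Hay}. Giving an uninformed algorithm more resources than its benchmark goes back to~\cite{ST}. Near-minimizers that remain so after an operator is applied are studied in interpolation theory~\cite{KK}. We use no results from these three works.

\section{Privacy Protection across the Levels of a Taxonomy}\label{sec:model}
\noindent
We first extend the profile model of~\cite{PRF} to nested categories, and then define the quantity to be studied. Logarithms are natural.

\subsection{User Profile and Adversary Model}
\noindent
Let $\cI$ be a finite set of \emph{leaves}, the finest categories available. The user's profile $q$ and the population's profile $p$ are strictly positive probability mass functions on $\cI$. A \emph{taxonomy} of depth $L$ is a sequence of partitions $\Pi_1,\dots,\Pi_L$ of $\cI$, each refining the previous one, with $\Pi_L$ made of singletons. We set $\Pi_0=\{\cI\}$. A vector $x$ indexed by one partition is also viewed as a vector on every coarser one, $x(A)$ being the sum of its entries within $A$.

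With forgery rate $\rho\geqslant0$ and suppression rate $\sigma\in[0,1)$, the user submits $x=q+r-s\geqslant0$, where $r,s\geqslant 0$ have sums $\rho$ and $\sigma$. Throughout,
$$m=1+\rho-\sigma,\qquad \eps=\rho+\sigma,\qquad \mu=m\,p.$$
The apparent profile is $t=x/m$. As in~\cite{PRF}, the attacker is passive and takes this profile at face value. The attacker aggregates it at some level $k$ unknown to the user, whose privacy risk is then
$$\oD_k(t)=\sum_{A\in\Pi_k}t(A)\ln\frac{t(A)}{p(A)}.$$

It is convenient to measure perturbation by
$$d_k(x,z)=\sum_{A\in\Pi_k}\big(x(A)-z(A)\big)_+,\qquad d=d_L.$$
This quantity obeys the triangle inequality, is nondecreasing in $k$, and satisfies $d_k(x,z)-d_k(z,x)=x(\cI)-z(\cI)$. The vectors on $\Pi_k$ of the form $q+r-s$ above are exactly those in
$$X_k(\rho,\sigma)=\{x\geqslant0:\ x(\cI)=m,\ d_k(q,x)\leqslant\sigma\},$$
since any unused rate can be added to $r$ and $s$ alike. The last condition is equivalent to $d_k(x,q)\leqslant\rho$. We keep this definition when $\sigma\geqslant1$ and $m>0$, in which case every apparent profile is attainable.

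Raising the rates to $\rho'\geqslant\rho$ and $\sigma'\geqslant\sigma$ never removes an apparent profile $t$. Indeed, let $m'=1+\rho'-\sigma'$. If $m'\geqslant m$, then $d(q,m't)\leqslant\sigma$, and otherwise $d(m't,q)\leqslant\rho$.

\subsection{Formulation of the Price of Unknown Resolution}
\noindent
A user who knows $k$ attains
$$\cR_k=\min_{x\in X_k(\rho,\sigma)}\oD_k(x/m),$$
which is the privacy-forgery-suppression function of~\cite{PRF} for the categories $\Pi_k$. By the data processing inequality, $\cR_1\leqslant\dots\leqslant\cR_L$.

We say that the rates $(\rho',\sigma')$ \emph{suffice for} $(\rho,\sigma)$ if they allow one apparent profile $t$ such that
\begin{equation}\label{eq:goal}
\oD_k(t)\leqslant\cR_k\qquad\text{for all }k=1,\dots,L.
\end{equation}
The \emph{overhead} $\omega$ is the least nonnegative number such that $(\rho+\omega,\sigma+\omega)$ suffice for $(\rho,\sigma)$. Adding the same amount to both rates leaves $m$ unchanged. Hence, for given $q$, $p$ and taxonomy, $\omega$ is found by minimizing $d(q,x)$ under the constraints~\eqref{eq:goal}, which is a convex program. Our subject is how large $\omega$ can be.

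\section{Optimal Forgery and Suppression at All Levels}\label{sec:theory}
\noindent
We prove the two upper bounds first, and then show with one family of examples that both are sharp.

\subsection{Closed-Form Strategy}
\noindent
The strategy will not depend on the divergence. Let $\phi$ be any continuous convex function on $[0,\infty)$, let $\phi'$ be its right derivative, and define
$$\Phi_k(x)=\sum_{A\in\Pi_k}\mu(A)\,\phi\!\left(\frac{x(A)}{\mu(A)}\right).$$
When $\phi(1)=0$, this is $m$ times an $f$-divergence between $x/m$ and $p$ at level $k$. The choice $\phi(u)=u\ln u$ gives $m\oD_k(x/m)$. Our first lemma recalls the solution for a single level.

\begin{lemma}[Clipping; cf.~\cite{PRF,MNW,Gour}]\label{lem:clip}
If $\mu\in X_k(\rho,\sigma)$, let $y^k=\mu$. Otherwise let
$$y^k(A)=\min\big\{\max\{q(A),\tau_-\mu(A)\},\ \tau_+\mu(A)\big\},\qquad A\in\Pi_k,$$
where $0<\tau_-<1<\tau_+$ satisfy $d_k(\tau_-\mu,q)=\rho$ and $d_k(q,\tau_+\mu)=\sigma$. Then $y^k$ minimizes $\Phi_k$ over $X_k(\rho,\sigma)$ for every $\phi$.
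\end{lemma}
\begin{IEEEproof}
The first case is Jensen's inequality. In the second, $d_k(\mu,q)>\rho$ and $d_k(q,\mu)>\sigma$, so the thresholds exist by continuity. The subgradient $g=\phi'(y^k/\mu)$ takes values in $[\phi'(\tau_-),\phi'(\tau_+)]$. Thus every feasible $x=q+r-s$ satisfies
$$\langle x-q,g\rangle\geqslant\rho\,\phi'(\tau_-)-\sigma\,\phi'(\tau_+)=\langle y^k-q,g\rangle,$$
and convexity gives $\Phi_k(x)\geqslant\Phi_k(y^k)$.
\end{IEEEproof}

The vectors $y^1,\dots,y^L$ are in general inconsistent with one another. To reconcile them, we need a way to change the total of a category without making its interior more revealing.

Let $z\geqslant0$ be a vector on $\Pi_{k+1}$ and $c\geqslant0$ a vector on $\Pi_k$. Define $\tilde z=\lift(z,c)$ on the subcategories $B\in\Pi_{k+1}$ of each $A\in\Pi_k$ by
\begin{equation}\label{eq:lift}
\tilde z(B)=\begin{cases}\max\{z(B),\tau_A\,\mu(B)\},& c(A)\geqslant z(A),\\ \min\{z(B),\tau_A\,\mu(B)\},& c(A)<z(A),\end{cases}
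\end{equation}
with $\tau_A\geqslant0$ chosen so that $\tilde z(A)=c(A)$.

\begin{lemma}[Lifting]\label{lem:lift}
The vector $\tilde z$ satisfies
\begin{enumerate}
\item[(i)] $d_{k+1}(z,\tilde z)=d_k(z,c)$;
\item[(ii)] $\Phi_{k+1}(\tilde z)-\Phi_k(\tilde z)\leqslant\Phi_{k+1}(z)-\Phi_k(z)$ for every $\phi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Within each $A$ all entries move in the same direction, which gives (i). For (ii), fix $A$ and let $z_\tau$ be given by~\eqref{eq:lift} with a variable $\tau$ in place of $\tau_A$. The function $\tau\mapsto z_\tau(A)$ is piecewise linear. Its right slope $\nu(\tau)\geqslant0$ is the total $\mu$-mass of the subcategories that move with the threshold. The contribution of $A$ to the difference in (ii),
$$J(\tau)=\sum_{B\subset A}\mu(B)\,\phi\!\left(\frac{z_\tau(B)}{\mu(B)}\right)-\mu(A)\,\phi\!\left(\frac{z_\tau(A)}{\mu(A)}\right),$$
is continuous, and for $\tau>0$ its right derivative is
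$$\nu(\tau)\left[\phi'(\tau)-\phi'\!\left(\frac{z_\tau(A)}{\mu(A)}\right)\right].$$
In the first case of~\eqref{eq:lift} we have $z_\tau(A)\geqslant\tau\mu(A)$, so $J$ is nonincreasing, and $z_0=z$. In the second we have $z_\tau(A)\leqslant\tau\mu(A)$, so $J$ is nondecreasing, and $z_\tau=z$ for large $\tau$. In both cases $J(\tau_A)$ is at most its value at $z$. Summing over $A$ proves (ii).
\end{IEEEproof}

Repeated use of part (i) with $z=q$ shows that any change of the totals at one level can be carried out on the leaves at the same cost. The next theorem uses part (ii) to join the $L$ informed optima into one strategy.

\begin{theorem}[Closed-Form Strategy]\label{thm:cascade}
Let $x^1=y^1$ and $x^{k+1}=\lift(y^{k+1},x^k)$ for $k<L$, and put $x=x^L$. Then
$$x\in X_L\big(\rho+(L-1)\eps,\ \sigma+(L-1)\eps\big),$$
and $\Phi_k(x)\leqslant\min_{X_k(\rho,\sigma)}\Phi_k$ for every level $k$ and every $\phi$. In particular, $\omega\leqslant(L-1)\eps$.
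\end{theorem}
\begin{IEEEproof}
By construction, $x$ aggregates to $x^k$ on $\Pi_k$, so its total is $m$. The aggregate of $y^{k+1}$ on $\Pi_k$ belongs to $X_k(\rho,\sigma)$, so $\Phi_k(y^{k+1})\geqslant\Phi_k(y^k)$ by Lemma~\ref{lem:clip}. Lemma~\ref{lem:lift}~(ii) then gives
$$\Phi_{k+1}(x)-\Phi_k(x)\leqslant\Phi_{k+1}(y^{k+1})-\Phi_k(y^{k+1})\leqslant\Phi_{k+1}(y^{k+1})-\Phi_k(y^k).$$
Since $\Phi_1(x)=\Phi_1(y^1)$, these inequalities telescope to $\Phi_k(x)\leqslant\Phi_k(y^k)$.

As for the rates, Lemma~\ref{lem:lift}~(i) and the triangle inequality yield
$$d_{k+1}(y^{k+1},x)=d_k(y^{k+1},x)\leqslant d_k(y^{k+1},q)+d_k(q,y^k)+d_k(y^k,x)\leqslant\eps+d_k(y^k,x).$$
Hence $d(y^L,x)\leqslant(L-1)\eps$, and $d(q,x)\leqslant\sigma+(L-1)\eps$.
\end{IEEEproof}

The proof shows why each level is charged $\rho+\sigma$ on both rates. A rating forged for the sake of a fine level may land in an overrepresented coarse category. It must then be offset by a suppression elsewhere in that category. Likewise, a suppressed rating may have to be offset by a forged one.

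\subsection{Taxonomies of Arbitrary Depth}
\noindent
Theorem~\ref{thm:cascade} says little when $L$ is comparable to $1/\eps$. For the KL divergence, the depth can be removed from the bound altogether.

\begin{theorem}[Depth-Free Bound]\label{thm:deep}
Let $0<\eps\leqslant1/2$ and $\Gamma\geqslant2$, and suppose that $q_i\leqslant\Gamma p_i$ for all $i$. Then, for every taxonomy,
$$\omega\leqslant\eps\Big(3+\ln\frac1\eps\Big)+\sigma\ln\ln(2\Gamma)+\rho\ln\ln\frac2\eps.$$
\end{theorem}
\begin{IEEEproof}
We regularize the profile and relax the smallest targets in~\eqref{eq:goal}. We then bound the value of the resulting convex program through its multipliers, and finally restore the original targets. Write $F_k(x)=m\oD_k(x/m)$, and note that $1/2\leqslant m\leqslant3/2$.

\emph{Step 1: Regularization.} Let $\bar q=(1-\eps)q+\eps p$, so that $d(q,\bar q)\leqslant\eps$. If $x$ is feasible for $q$, then $\bar x=(1-\eps)x+\eps\mu$ is feasible for $\bar q$ at the same rates, because
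$$d_k(\bar q,\bar x)\leqslant(1-\eps)\sigma+\eps(1-m)_+\leqslant\sigma.$$
Also $F_k(\bar x)\leqslant F_k(x)$ by convexity. Replacing $q$ by $\bar q$ therefore increases no $\cR_k$. It is thus enough to prove the bound with $2$ in place of $3$, under the assumption
\begin{equation}\label{eq:range}
-\Lambda_-\leqslant\ln\frac{q_i}{\mu_i}\leqslant\Lambda_+,\qquad \Lambda_-=\ln\frac2\eps,\quad\Lambda_+=\ln(2\Gamma).
\end{equation}

\emph{Step 2: The relaxed program.} Put $T_k=m\max\{\cR_k,\eps^2/8\}$. Let $x$ minimize $d(q,x)$ subject to $x\geqslant0$, $x(\cI)=m$ and $F_k(x)\leqslant T_k$ for all $k$, and call the minimum $\sigma^*$. We claim that
\begin{equation}\label{eq:claim}
\sigma^*-\sigma\leqslant\sigma\Big(1+\ln\frac{\Lambda_+}{\eps}\Big)+\rho\Big(1+\ln\frac{\Lambda_-}{\eps}\Big).
\end{equation}
We may assume that $\sigma^*>\sigma$. The point $\mu$ satisfies Slater's condition, so there are multipliers $w_k\geqslant0$ with two properties~\cite{BV}. First, $x$ minimizes $d(q,\cdot)+\sum_kw_kF_k$ over the nonnegative vectors of total $m$. Second, $F_k(x)=T_k$ whenever $w_k>0$. Some multiplier is positive, as otherwise $\sigma^*=(1-m)_+\leqslant\sigma$.

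Until the end of Step 4, discard the levels with $w_k=0$ and number the others $1,\dots,K$. Totals on $\Pi_K$ can be realized on the leaves at equal cost. Hence $d(q,x)=d_K(q,x)$, and the aggregate of $x$ minimizes $d_K(q,\cdot)+\sum_kw_kF_k$. We may therefore treat the categories of $\Pi_K$ as the leaves; note that~\eqref{eq:range} survives aggregation. On these leaves $x>0$, because $u\ln u$ has slope $-\infty$ at $0$.

For $i\in A\in\Pi_k$ define $\ell_k(i)=\ln\big(x(A)/\mu(A)\big)$, so that $\ell_0=0$, and let $G=\sum_kw_k\ell_k$. Stationarity provides constants $U,V$ with $U+V=1$ such that
\begin{equation}\label{eq:kkt}
-V\leqslant G\leqslant U,\qquad G(i)=U\ \text{ if }x_i<q_i,\qquad G(i)=-V\ \text{ if }x_i>q_i.
\end{equation}

\emph{Step 3: Bounds on the log-ratios.} The ratio $x/\mu$ of a category is a weighted average of those of its subcategories. Descending one level at a time, we obtain the following \emph{path property}. Every $A\in\Pi_k$ contains a leaf $i$ with $\ell_j(i)\geqslant\ell_k(i)$ for all $j\geqslant k$, and a leaf for which all these inequalities are reversed.

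Let $W_k=\sum_{j\geqslant k}w_j$, and define $H_0=0$ and $H_k=\sum_{j<k}w_j\ell_j+W_k\ell_k$. By the path property, each $H_k$ takes values between $\min G$ and $\max G$, and hence in $[-V,U]$. In particular $U,V\geqslant0$. Since $H_k-H_{k-1}=W_k(\ell_k-\ell_{k-1})$, summation by parts gives
$$\ell_k=\frac{H_k}{W_k}-\sum_{j=1}^{k-1}H_j\left(\frac1{W_{j+1}}-\frac1{W_j}\right).$$
The coefficients in parentheses are positive and add up to at most $1/W_k$. Consequently,
\begin{equation}\label{eq:slope}
|\ell_k|\leqslant\frac{U+V}{W_k}=\frac1{W_k}.
\end{equation}

Next we show that $x_i$ lies between $q_i$ and $\mu_i$. Suppose that $x_i<q_i$ and $\ell_K(i)<0$. Let $k\geqslant0$ be the last index with $\ell_k(i)\geqslant0$. The path property gives a leaf $i'$ in the same category of $\Pi_k$ with $\ell_j(i')\geqslant0>\ell_j(i)$ for all $j>k$. Then $G(i')>G(i)=U$, which contradicts~\eqref{eq:kkt}. So $x_i<q_i$ implies $x_i\geqslant\mu_i$, and symmetrically $x_i>q_i$ implies $x_i\leqslant\mu_i$. By~\eqref{eq:range} and averaging,
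\begin{equation}\label{eq:cap}
-\Lambda_-\leqslant\ell_k\leqslant\Lambda_+\qquad\text{for all }k.
\end{equation}

Lastly, $\ell_1=H_1/W_1$ ranges over an interval of length at most $1/W_1$. Taking expectations under $x/m$, Hoeffding's lemma~\cite{Hoeffding} gives
$$0=\ln\mathrm{E}\,e^{-\ell_1}\leqslant-\oD_1(x/m)+\frac1{8W_1^2}.$$
As $\oD_1(x/m)=T_1/m\geqslant\eps^2/8$, it follows that $W_1\leqslant1/\eps$.

\emph{Step 4: Comparison with the informed user.} We have $F_k(y^k)\leqslant T_k=F_k(x)$, and both vectors have total $m$. Convexity therefore gives $\langle y^k-x,\ell_k\rangle\leqslant0$. Writing $y^k=q+r-s$ and using~\eqref{eq:slope} and~\eqref{eq:cap}, we get
\begin{equation}\label{eq:compare}
\langle q-x,\ell_k\rangle\leqslant\langle s-r,\ell_k\rangle\leqslant\sigma\min\{1/W_k,\Lambda_+\}+\rho\min\{1/W_k,\Lambda_-\}.
\end{equation}
Multiply by $w_k$ and sum over $k$. By~\eqref{eq:kkt}, the left-hand side becomes
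$$\langle q-x,G\rangle=U\sigma^*+V(\sigma^*+\rho-\sigma)\geqslant\sigma^*-\sigma.$$
For the right-hand side, set $W_{K+1}=0$. The intervals $(W_{k+1},W_k]$ have lengths $w_k$ and partition $(0,W_1]$. So, for $\Lambda=\Lambda_\pm$,
$$\sum_kw_k\min\{1/W_k,\Lambda\}\leqslant\int_0^{1/\eps}\min\{1/u,\Lambda\}\,du=1+\ln\frac\Lambda\eps.$$
This proves~\eqref{eq:claim}.

\emph{Step 5: Restoring the targets.} Return to the original levels. If $\cR_k\geqslant\eps^2/8$ for all $k$, then $x$ already meets them. Otherwise, let $h$ be the last level with $\cR_h<\eps^2/8$. Pinsker's inequality gives $d_h(x,\mu)\leqslant m\eps/4\leqslant\eps$.

Put $\tilde x^h=\mu$ on $\Pi_h$. For $k\geqslant h$ put $\tilde x^{k+1}=\lift(x,\tilde x^k)$, with $x$ viewed on $\Pi_{k+1}$. By Lemma~\ref{lem:lift}, the final vector $\tilde x$ satisfies $d(x,\tilde x)\leqslant\eps$ and
$$F_k(\tilde x)\leqslant F_k(x)-F_h(x)\leqslant m\cR_k\qquad\text{for }k>h.$$
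For $k\leqslant h$ we have $F_k(\tilde x)=0$. Thus $\tilde x/m$ satisfies~\eqref{eq:goal} and $d(q,\tilde x)\leqslant\sigma^*+\eps$. Together with~\eqref{eq:claim} and Step 1, this is the stated bound.
\end{IEEEproof}

One may always take $\Gamma=1/\min_ip_i$, so the size of the catalog enters at most through a double logarithm.

The theorem can also be read outside recommendation systems. Let $q$ be a positive distribution on $\{0,1\}^n$, let $p$ be uniform, and let $\Pi_k$ record the first $k$ bits. Take $\rho=\sigma=\delta\leqslant1/4$. Then a single distribution, within total variation distance $\delta\,(\ln n+O(\ln(1/\delta)))$ of $q$, gives each of the $n$ prefixes at least the largest Shannon entropy that it could reach separately within distance $\delta$.

\subsection{Case of Low Rates: Sharpness of Both Bounds}
\noindent
The preceding proofs suggest what a hard instance should look like. Each level should reveal a small underrepresented category inside an overrepresented one, and vice versa, with log-ratios that nearly saturate~\eqref{eq:slope}. The next lemma builds such instances.

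Fix $\theta\in(0,1)$ and $U,V>0$ with $U+V=1$. Consider a sequence of rates with $0<\eps\to0$, and positive parameters $L\geqslant2$, $\lambda$, $\beta$ varying along it so that
\begin{equation}\label{eq:regime}
\lambda\to0,\qquad L\beta/\lambda\to0,\qquad\eps/\beta\to0.
\end{equation}
Let $W_k=\theta^{k-1}$ for $k\leqslant L$, $W_{L+1}=0$, and $w_k=W_k-W_{k+1}$, so that $\sum_kw_k=1$. Define
$$a_k=\lambda\,(1/W_k-V),\qquad b_k=\min\{1,\ \lambda\,(1/W_k-U)\}.$$

\begin{lemma}[Hard Instances]\label{lem:hard}
Eventually along the sequence, there are profiles on $2L$ leaves with $q_i\leqslant e^{a_L}p_i$, and taxonomies of depth $L$, with the following property. If rates $(\rho',\sigma')\to(0,0)$ suffice for $(\rho,\sigma)$, then
\begin{equation}\label{eq:hard}
U\sigma'+V\rho'\geqslant\frac{1-o(1)}{\lambda}\sum_{k=1}^Lw_k\,(\sigma a_k+\rho b_k).
\end{equation}
\end{lemma}
\begin{IEEEproof}
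All estimates below are uniform in the level, with constants that depend only on $U$.

\emph{The instance.} The leaves are $u_1,\dots,u_L$ and $v_1,\dots,v_L$, with
$$q(u_k)=e^{a_k}p(u_k),\qquad q(v_k)=e^{-b_k}p(v_k).$$
For $k\geqslant2$ set $q(u_k)=\beta/\min\{a_k,1\}$ and $q(v_k)=\beta/b_k$. On each of these leaves $|q-p|\leqslant2\beta$. Since $a_k\geqslant a_1=\lambda U$ and $b_k\geqslant b_1=\lambda V$, their total mass is $O(L\beta/\lambda)=o(1)$.

The masses of $u_1$ and $v_1$ are determined by requiring that $q$ and $p$ sum to one. This gives two linear equations,
$$q(u_1)+q(v_1)=1-o(1),\qquad q(u_1)(1-e^{-\lambda U})-q(v_1)(e^{\lambda V}-1)=O(L\beta)=o(\lambda),$$
whose solution is $q(u_1)=V+o(1)$ and $q(v_1)=U+o(1)$.

The partition $\Pi_k$ consists of the singletons $\{u_j\}$ and $\{v_j\}$ for $2\leqslant j\leqslant k$, together with
$$A_k=\{u_1\}\cup\{v_j:j>k\},\qquad B_k=\{v_1\}\cup\{u_j:j>k\}.$$
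Let $\ell_k$ now denote the log-ratio of $q$ to $p$ at level $k$. We have $q(A_k)=V+o(1)$ and $q(A_k)-p(A_k)=\lambda UV+o(\lambda)$. Hence $\ell_k=\lambda U+o(\lambda)$ on $A_k$. Likewise, $\ell_k=-\lambda V+o(\lambda)$ on $B_k$. It follows that $G=\sum_kw_k\ell_k$ satisfies, for all $j\geqslant1$,
\begin{align*}
G(u_j)&=-(1-W_j)\lambda V+W_ja_j+o(\lambda)=\lambda U+o(\lambda),\\
G(v_j)&=(1-W_j)\lambda U-W_jb_j+o(\lambda).
\end{align*}
Because $0\leqslant W_jb_j\leqslant\lambda(1-W_jU)$, we conclude that
\begin{equation}\label{eq:G}
-\lambda V-o(\lambda)\leqslant G\leqslant\lambda U+o(\lambda),\qquad\sum_kw_k\oD_k(q)=\langle q,G\rangle=o(\lambda).
\end{equation}
The last estimate holds because the leading contributions of $u_1$ and $v_1$ cancel, while the other leaves have total mass $o(1)$.

\emph{A single strategy.} Let $t=(q+r-s)/m'$ have rates $(\rho',\sigma')$. Then $m'(q-t)=s-r+(\rho'-\sigma')q$, and $m'\to1$. By convexity and~\eqref{eq:G},
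\begin{equation}\label{eq:blind}
\sum_kw_k\big(\oD_k(q)-\oD_k(t)\big)\leqslant\langle q-t,G\rangle\leqslant(1+o(1))\,\lambda\,(U\sigma'+V\rho').
\end{equation}

\emph{The informed user.} Against level $k$, forge $\rho$ on $v_k$ and suppress $\sigma$ from $u_k$. This is feasible because $q(u_k)\geqslant\beta\geqslant\sigma$. For the resulting profile $t^k$, the quantity $\oD_k(t^k)$ equals $\oD_k(q)+\langle t^k-q,\ell_k\rangle$ plus the KL divergence of $t^k$ from $q$ at level $k$. That divergence is at most the $\chi^2$ divergence on the leaves, which is at most
$$\frac1{m^2}\left(\frac{\sigma^2}{q(u_k)}+\frac{\rho^2}{q(v_k)}\right)=o(\sigma a_k+\rho b_k).$$
Here we used $\eps/\beta\to0$ for $k\geqslant2$, and $\eps/\lambda\to0$ for $k=1$. Moreover,
$$m\,\langle q-t^k,\ell_k\rangle=(1+o(1))(\sigma a_k+\rho b_k)+(\rho-\sigma)\oD_k(q).$$
After averaging with the weights $w_k$, the last term contributes $o(\eps\lambda)$ by~\eqref{eq:G}. This is negligible, since $\sigma a_k+\rho b_k\geqslant\eps\lambda\min\{U,V\}$. Therefore
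\begin{equation}\label{eq:informed}
\sum_kw_k\big(\oD_k(q)-\cR_k\big)\geqslant(1-o(1))\sum_kw_k(\sigma a_k+\rho b_k).
\end{equation}
If $t$ satisfies~\eqref{eq:goal}, then~\eqref{eq:blind} and~\eqref{eq:informed} give~\eqref{eq:hard}.
\end{IEEEproof}

We apply the lemma twice. Keeping the depth fixed and letting $\theta$ tend to $0$ determines all the pairs of rates that are guaranteed to suffice.

\begin{theorem}[Exact Rates for $L$ Levels]\label{thm:sharp}
Let $L\geqslant2$, and let $\rho_0,\sigma_0,\rho_0',\sigma_0'\geqslant0$ with $\eps_0=\rho_0+\sigma_0>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For all sufficiently small $\delta>0$, the rates $(\delta\rho_0',\delta\sigma_0')$ suffice for $(\delta\rho_0,\delta\sigma_0)$, whatever the profiles and the taxonomy of depth $L$.
\item[(ii)] $\rho_0'\geqslant\rho_0+(L-1)\eps_0$ and $\sigma_0'\geqslant\sigma_0+(L-1)\eps_0$.
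\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Statement (ii) implies (i) by Theorem~\ref{thm:cascade} and monotonicity in the rates. Conversely, apply Lemma~\ref{lem:hard} with $\lambda=\delta^{1/3}$ and $\beta=\delta^{2/3}$. For small $\delta$ no $b_k$ is truncated at $1$. Since
\begin{equation}\label{eq:S}
\sum_{k=1}^L\frac{w_k}{W_k}=1+(L-1)(1-\theta),
\end{equation}
dividing~\eqref{eq:hard} by $\delta$ and passing to the limit gives
$$U\sigma_0'+V\rho_0'\geqslant U\sigma_0+V\rho_0+(L-1)(1-\theta)\,\eps_0.$$
Let $\theta\to0$, and then let $U$ tend to $0$ and to $1$.
\end{IEEEproof}

The guaranteed region is thus a quadrant: extra forgery cannot make up for missing suppression, nor the reverse. For $\rho_0=\sigma_0$, its corner lies at $2L-1$ times the informed rates.

Letting instead the depth grow and $\theta$ tend to $1$ shows that both leading terms of Theorem~\ref{thm:deep} are needed, with their constants. Let $\Omega(\rho,\sigma,\Gamma)$ be the supremum of $\omega$ over all taxonomies, of any depth, and all profiles with $q_i\leqslant\Gamma p_i$.

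\begin{theorem}[Exact Overhead for Unbounded Depth]\label{thm:deepsharp}
Let $0<\eps\to0$, with $\Gamma\geqslant3$ allowed to vary subject to $\ln\ln\Gamma\leqslant\eps^{-o(1)}$. Then
$$\Omega(\rho,\sigma,\Gamma)=(1+o(1))\Big(\eps\ln\frac1\eps+\sigma\ln\ln\Gamma\Big).$$
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:deep}, which also shows that $\Omega\to0$. For the lower bound, fix $\theta$ and $U=V=1/2$, and put
$$M=\ln\frac1\eps+\ln\ln\Gamma,\qquad\beta=\eps M,\qquad\lambda=\eps M^3.$$
By hypothesis $\ln M=o(\ln(1/\eps))$, so $\ln(1/\lambda)=(1-o(1))\ln(1/\eps)$. Let $L$ be the largest integer with $\lambda\theta^{1-L}\leqslant\ln\Gamma$. Then $e^{a_L}\leqslant\Gamma$ and $L=(1+o(1))M/\ln(1/\theta)$, so~\eqref{eq:regime} holds.

Write $c_\theta=(1-\theta)/\ln(1/\theta)$. By~\eqref{eq:S},
$$\lambda^{-1}\sum_kw_ka_k=(1+o(1))\,c_\theta M.$$
There are $(1+o(1))\ln(1/\eps)/\ln(1/\theta)$ indices $k$ with $\lambda/W_k\leqslant1$, and all are at most $L$ because $\ln\Gamma\geqslant1$. For these indices $b_k$ is not truncated, and $w_k/W_k\geqslant1-\theta$. Hence
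$$\lambda^{-1}\sum_kw_kb_k\geqslant(1-o(1))\,c_\theta\ln\frac1\eps.$$
The rates $(\rho+\Omega,\sigma+\Omega)$ suffice on these instances, so Lemma~\ref{lem:hard} yields
$$\Omega+\frac\eps2\geqslant(1-o(1))\,c_\theta\Big(\sigma M+\rho\ln\frac1\eps\Big)=(1-o(1))\,c_\theta\Big(\eps\ln\frac1\eps+\sigma\ln\ln\Gamma\Big).$$
The term $\eps/2$ is negligible, and $c_\theta\to1$ as $\theta\to1$.
\end{IEEEproof}

Comparing the two theorems, a taxonomy of unlimited depth with $\Gamma$ fixed is, in the worst case, as costly as one of about $\ln(1/\eps)$ levels. Note also that $\Gamma$ is paired with the informed user's suppression rate only. A tiny suppression can hide a category with an enormous ratio, whereas a tiny forgery has no comparable leverage.

\subsection{Pure Strategies}
\noindent
Theorem~\ref{thm:sharp} implies that an informed user who only forges cannot always be matched by forging a constant multiple as much. The failure is in fact far more severe, and three leaves are enough to show it.

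\begin{proposition}[Pure Strategies]\label{prop:pure}
For $0<\delta\leqslant1/10$, let $p=(\delta,2\delta,1-3\delta)$ and $q=(2\delta,\delta,1-3\delta)$, with $L=2$ and $\Pi_1=\{\{1,2\},\{3\}\}$.
\begin{enumerate}
\item[(i)] If $(\rho',0)$ suffice for $(\delta,0)$, then $\rho'>1/8$.
\item[(ii)] If $(0,\sigma')$ suffice for $(0,\delta)$, then $\sigma'>1/5$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The two profiles agree on $\Pi_1$, so $\cR_1=0$. Any $t$ satisfying~\eqref{eq:goal} therefore has the form $((1+z)\delta,(2-z)\delta,1-3\delta)$. Pinsker's inequality within the category $\{1,2\}$ gives $\oD_2(t)\geqslant\frac23\delta z^2$.

In case (i), forging $\delta$ on leaf 2 shows that
$$\cR_2\leqslant\frac{2\delta\ln2}{1+\delta}-\ln(1+\delta)\leqslant(2\ln2-1)\,\delta.$$
So $z<0.77$. Without suppression $(1+\rho')t_1\geqslant q_1$, whence $1+\rho'>2/1.77>9/8$.

In case (ii), suppressing $\delta$ from leaf 1 shows that
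$$\cR_2\leqslant-\frac{\delta\ln2}{1-\delta}-\ln(1-\delta)\leqslant\frac{1-\ln2}{1-\delta}\,\delta.$$
So $z<0.72$. Without forgery $(1-\sigma')t_2\leqslant q_2$, whence $1-\sigma'<1/1.28<4/5$.
\end{IEEEproof}

By Theorem~\ref{thm:cascade}, the mixed rates $(2\delta,\delta)$ and $(\delta,2\delta)$ suffice in these two cases. The benefit of combining the two mechanisms was observed in~\cite{PRF} for a known categorization. When the resolution is unknown, the combination makes the difference between a vanishing rate and a constant one.

\subsection{Crossing Categorizations}
\noindent
The definition of overhead makes sense for any family of partitions. Our last result shows that neither upper bound survives without nestedness.

\begin{proposition}[Crossing Categorizations]\label{prop:cross}
For $n\geqslant2$ and $0<\delta<1/(2n)$, there are two partitions of $2n$ leaves and profiles with $q_i\leqslant2p_i$ whose overhead at $\rho=\sigma=\delta$ is $(n-1)\delta$.
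\end{proposition}
\begin{IEEEproof}
Let $p$ be uniform and $q_i=p_i+(-1)^{i+1}\delta$. Consider the partitions
$$\{1,2\},\{3,4\},\dots,\{2n-1,2n\}\qquad\text{and}\qquad\{1\},\{2,3\},\dots,\{2n-2,2n-1\},\{2n\}.$$
On the first, $q$ and $p$ agree. On the second, they differ only by $\delta$ on $\{1\}$ and by $-\delta$ on $\{2n\}$. The informed risk is therefore zero for both. A profile that agrees with $p$ on both partitions has $t_1=p_1$, hence $t_2=p_2$, and so on, so that $t=p$. Finally, $d(q,p)=n\delta$.
\end{IEEEproof}

Taking $\delta=1/(4n)$, the overhead approaches $1/4$ while the informed rates tend to zero.

\subsection{Numerical Example}
\noindent
Consider two genres with two subgenres each, $\Pi_1=\{\{1,2\},\{3,4\}\}$. Let $p=(0.40,0.10,0.40,0.10)$, $q=(0.52,0.04,0.26,0.18)$ and $\rho=\sigma=0.02$. The optimum for genres is $y^1=(0.54,0.46)$. The optimum for subgenres forges on leaf 2 and suppresses from leaf 4, which moves the genre totals the wrong way, from $(0.56,0.44)$ to $(0.58,0.42)$. The strategy of Theorem~\ref{thm:cascade} corrects this by taking $0.04$ from leaf 1 and adding $0.04$ to leaf 3. The risks, in nats, are as follows.
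\begin{center}
\begin{tabular}{lcccc}
\hline
Strategy & Apparent profile & Each rate & $\oD_1$ & $\oD_2$\\
\hline
No perturbation & $(0.52,0.04,0.26,0.18)$ & $0$ & $0.0072$ & $0.0936$\\
Optimum for subgenres & $(0.52,0.06,0.26,0.16)$ & $0.02$ & $0.0129$ & $0.0690$\\
Theorem~\ref{thm:cascade} & $(0.48,0.06,0.30,0.16)$ & $0.06$ & $0.0032$ & $0.0458$\\
\hline
Informed risks $\cR_1,\cR_2$ & & $0.02$ & $0.0032$ & $0.0690$\\
\hline
\end{tabular}
\end{center}
Optimizing for subgenres raises the risk at the level of genres by about 78\%. The closed-form strategy meets both targets with three times the informed rates. It has slack at the second level, since it is optimal in the worst case rather than on every instance. The least sufficient overhead for a particular user is given by the convex program of Sec.~\ref{sec:model}.

\section{Conclusion}\label{sec:conc}
\noindent
Optimal forgery and suppression of ratings had been worked out for a user who knows the attacker's categories. We have determined the cost of knowing only the taxonomy from which they are drawn. Each level beyond the first adds $\rho+\sigma$ to both rates, and a top-down sequence of clippings achieves this for all $f$-divergences. For the KL divergence, the worst-case addition levels off at $\eps\ln(1/\eps)+\sigma\ln\ln\Gamma$, however deep the taxonomy. These guarantees require both mechanisms, and they require nested categories.

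Our upper bounds are nonasymptotic, while the matching lower bounds concern the limit of low rates. The exact worst-case overhead at a fixed positive rate remains open. The analysis is also purely theoretical, and we have not measured how close real users come to the worst case.

\end{document}
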